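# A Short Proof of the Greedy Guarantee for Brand Ambassador Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which consumers to recruit is a basic problem of social marketing. Chen (2014) posed it for a finite recommendation network with non-negative endowments, in which every agent is linked by a chain of adoptions to one who sometimes chooses directly. He showed that greedy selection of $K$ "brand ambassadors" attains at least $1-1/e$ of the optimal choice share. This note gives a short, self-contained proof under the same hypotheses. One linear identity divides the gain from a team of ambassadors among its members, and a member's part cannot decrease when the others are dismissed. The guarantee follows directly, without random walks, a proof of submodularity, or an outside approximation theorem.

## 1. Introduction

A firm that recruits a consumer to recommend its product also reaches the people who follow that consumer. Since audiences overlap, a team of recruits may be worth less than its members are worth separately. Chen (2014) modeled this as the brand ambassador selection problem, and his main theorem states that recruiting greedily is $(1-1/e)$-optimal.

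Guarantees of this kind are usually obtained in two stages. The objective is shown to be monotone and submodular, and the theorem of Nemhauser et al. (1978) is then applied. Here, the greedy set is compared with an optimal team directly. Suppose the whole optimal team is added to the current set. One of its at most $K$ members accounts for at least $1/K$ of the gain. If the other new recruits are dismissed, that member's part does not decrease. So a single recruit closes at least $1/K$ of the gap to the optimum.

The contributions of this note are as follows:

1. An exact formula for the gain from a team (Lemma 2) is used to make this reasoning precise. It is verified by subtracting two linear systems.
2. Chen's theorem is deduced from it in one chain of inequalities (Theorem 1). The hypotheses are his: finitely many agents and choices, non-negative endowments, and Assumption 1 below.

The theorem itself is not new. What is offered is the shorter route to it.

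### 1.1. Relationship With Existing Work

The submodular approach to influence maximization is due to Kempe et al. (2003). In Chen's model, monotonicity was derived from the Sherman–Morrison formula, and submodularity from a four-case argument with block elimination.

The same mathematical problem arises in opinion dynamics, where ambassadors are called stubborn agents or zealots. Gionis et al. (2013) had already proved the guarantee for the Friedkin–Johnsen model using absorbing random walks. Related results appear in Golnari et al. (2014) and Hunter and Zaman (2022). The shortest argument known to the present author compares hitting events of a random walk, as in Boyd et al. (2024). Mai and Abed (2018) treat a related leader problem with M-matrices. All of these works pass through submodularity or supermodularity. A step-by-step comparison is made in §4.2.

The ingredients used below have antecedents. The one-agent case of Lemma 2 underlies the argument of Gionis et al. (2013) and is displayed by Golnari et al. (2014, §4.3). The general case is an instance of the resolvent identity, in the form known in dynamic programming as the performance difference lemma (Kakade and Langford 2002). Shares that do not increase as a team grows are called cross-monotonic in cost sharing (Moulin and Shenker 2001). The closing recurrence is that of Nemhauser et al. (1978), and Das and Kempe (2011) made explicit that it needs only a comparison of a team's gain with the sum of its members' separate gains. The point of this note is that the identity, applied to a whole team, supplies that comparison at once.

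## 2. The Choice Model: Fundamentals

The model is that of Chen (2014), with the following notation:

- $A$ and $C$: the finite sets of agents and of choices.
- $P=(p_{ik})$: the probabilities that agent $i$ adopts the choice of agent $k$.
- $q_{il}$: the probability that agent $i$ selects choice $l$ directly.
- $w\ge 0$: the vector of the agents' endowments.
- $j\in C$: the choice being promoted, fixed throughout.

The all-ones vector is $\mathbf 1$ and the $a$-th unit vector is $e_a$. Inequalities between vectors or matrices are entry-wise.

### 2.1. The Basic Model

The parameters are non-negative and satisfy

$$
\sum_{k\in A}p_{ik}+\sum_{l\in C}q_{il}=1\qquad(i\in A). \tag{1}
$$

An agent $i$ is called *decisive* if $\sum_{l}q_{il}>0$.

**Assumption 1 (Collective Decisiveness).** *From every agent, a decisive agent can be reached in zero or more steps $i\to k$ with $p_{ik}>0$.*

An ambassador adopts nobody's choice and always selects $j$. Given a set $B\subseteq A$ of ambassadors, the probabilities $x_i(B)$ that the agents choose $j$ are therefore defined by

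$$
x_i(B)=1\quad(i\in B),\qquad\quad x_i(B)=q_{ij}+\sum_{k\in A}p_{ik}\,x_k(B)\quad(i\notin B). \tag{2}
$$

In matrix form, $(I-P(B))\,x(B)=q(B)$. Here $P(B)$ is $P$ with the rows in $B$ set to $0$, and $q(B)$ is the vector $(q_{ij})_{i\in A}$ with the entries in $B$ set to $1$.

### 2.2. Quantifying Choice Probabilities

The following standard fact is proved in the Appendix.

**Lemma 1 (Well-Posedness).** *Under Assumption 1, for every $B\subseteq A$ the series $M(B):=\sum_{t\ge0}P(B)^t$ converges and equals $(I-P(B))^{-1}$.*

Thus (2) has the unique solution $x(B)=M(B)q(B)\ge0$. By (1), the vector $r(B):=\mathbf 1-P(B)\mathbf 1-q(B)$ is non-negative, so

$$
\mathbf 1-x(B)=M(B)\,r(B)\ge 0. \tag{3}
$$

## 3. Ambassadors in Communities

### 3.1. Choice Share and Centrality

The *choice share* of $j$, written $\pi_j^w(B)$ by Chen, and the vector of *centralities* are

$$
f(B):=w^Tx(B),\qquad\quad c(B)^T:=w^TM(B)=\sum_{t\ge0}w^TP(B)^t .
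$$

For an ambassador $a\in B$, the number $c_a(B)$ is what Chen calls the decision share of $a$. Enlarging $B$ only sets more rows of $P(B)$ to zero. Comparing the series term by term gives

$$
0\le c(B')\le c(B)\qquad\text{whenever } B\subseteq B'. \tag{4}
$$

### 3.2. The Gain from a Team

Each recruit is credited with its centrality *after* recruitment, times its probability of not choosing $j$ *before* recruitment. These credits add up to exactly the gain.

**Lemma 2 (Gain from a Team).** *Under Assumption 1, for all $S,T\subseteq A$,*

$$
f(S\cup T)-f(S)=\sum_{a\in T}c_a(S\cup T)\,\bigl(1-x_a(S)\bigr)\ \ge\ 0. \tag{5}
$$

*Proof.* Put $R=S\cup T$ and $d=x(R)-x(S)$. For $i\notin R$, subtracting the two instances of (2) gives $d_i=(Pd)_i$. For $i\in R$, row $i$ of $P(R)$ is zero and $d_i=1-x_i(S)$, which vanishes if $i\in S$. Hence

$$
(I-P(R))\,d=\sum_{a\in T}\bigl(1-x_a(S)\bigr)\,e_a .
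$$

Multiplying on the left by $c(R)^T=w^T(I-P(R))^{-1}$ gives the equality. Every term is non-negative by (3) and (4). ∎

**Example 1 (Dismissing a Teammate).** Take Chen's three-agent network, with

$$
P=\begin{bmatrix}0&1/8&1/8\\ 1/2&0&1/4\\ 1/2&1/4&0\end{bmatrix},\qquad q(\emptyset)=\begin{bmatrix}1/2\\0\\0\end{bmatrix},\qquad w=\tfrac13\mathbf 1 .
$$

Then $x(\emptyset)=(3/5,\,2/5,\,2/5)^T$. If agents 2 and 3 are both recruited, each has centrality $3/8$ and is credited with $\frac38\cdot\frac35=\frac9{40}$. The choice share rises by twice this amount, from $7/15$ to $11/12$. If agent 3 is dismissed, the centrality of agent 2 rises to $1/2$, and agent 2 alone gains $\frac12\cdot\frac35=\frac3{10}>\frac9{40}$. □

## 4. Application: Brand Ambassador Selection

### 4.1. The Greedy Guarantee

Let $1\le K\le|A|$ be an integer budget. (A larger budget is equivalent to $K=|A|$.) The brand ambassador selection problem is

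$$
f^*:=\max\{f(B):B\subseteq A,\ |B|\le K\}.
$$

**Algorithm 1 (Greedy Selection).** Set $S_0=\emptyset$. For $t=1,\dots,K$, choose $a\in A\setminus S_{t-1}$ maximizing $f(S_{t-1}\cup\{a\})$, with ties broken arbitrarily, and set $S_t=S_{t-1}\cup\{a\}$. Return $S_K$.

The algorithm solves at most $K|A|$ linear systems of order $|A|$, so it runs in polynomial time.

**Theorem 1 (Approximability; Chen 2014).** *Under Assumption 1, for every $w\ge0$ and $1\le K\le |A|$, the output of Algorithm 1 satisfies*

$$
f(S_K)\ \ge\ \Bigl(1-\bigl(1-\tfrac1K\bigr)^K\Bigr)f^*\ \ge\ \Bigl(1-\frac1e\Bigr)f^* .
$$

*Proof.* Let $T$ be an optimal set. Fix $t\in\{1,\dots,K\}$ and put $S=S_{t-1}$. Then

$$
\begin{aligned}
f^*-f(S)&\le f(S\cup T)-f(S) &&\text{since } f(S\cup T)\ge f(T)\text{ by (5)}\\
&=\sum_{a\in T}c_a(S\cup T)\bigl(1-x_a(S)\bigr) &&\text{by (5)}\\
&\le\sum_{a\in T}c_a(S\cup\{a\})\bigl(1-x_a(S)\bigr) &&\text{by (3) and (4)}\\
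&=\sum_{a\in T}\bigl(f(S\cup\{a\})-f(S)\bigr) &&\text{by (5)}\\
&\le K\bigl(f(S_t)-f(S)\bigr) &&\text{by the greedy choice.}
\end{aligned}
$$

The last line also uses $|T|\le K$ and $f(S_t)\ge f(S)$, which covers the zero terms with $a\in S$.

Rearranging gives $f^*-f(S_t)\le(1-\frac1K)\bigl(f^*-f(S_{t-1})\bigr)$. Since $f(\emptyset)\ge0$, after $K$ steps

$$
f^*-f(S_K)\le\bigl(1-\tfrac1K\bigr)^Kf^*\le f^*/e. \qquad ∎
$$

### 4.2. A Comparison with Earlier Proofs

Every proof needs the choice probabilities to be well-defined (Lemma 1). Beyond that, the random walk proof, written out in full, has four steps:

1. Construct a Markov chain and identify the solution of (2) with its hitting probabilities.
2. Compare hitting events to obtain monotonicity and diminishing returns.
3. Add the members of the optimal set one at a time, applying diminishing returns to each.
4. Solve the recurrence for the gap to the optimum.

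Steps 3 and 4 make up the theorem of Nemhauser et al. (1978), which is normally cited. In Chen's proof, the rank-one update and the case analysis take the place of steps 1 and 2.

The present proof keeps step 4 and replaces steps 1–3 by Lemma 2 and the term-by-term comparison (4). It works directly with the equations that define the model. The optimal set is added all at once, so no intermediate sets arise. Moreover, the factor $1-x_a(S)$ is the same throughout the chain, so only the centralities have to be compared.

Submodularity was not used, but Chen's result on it can be recovered immediately.

**Corollary 1 (Submodularity).** *Under Assumption 1, $f$ is monotone and submodular for every $w\ge0$.*

*Proof.* By (5), $f(S\cup\{a\})-f(S)=c_a(S\cup\{a\})\,(1-x_a(S))$. Both factors are non-negative and non-increasing in $S$. For the first this is (4). For the second it follows from (3), because $M(S)$ and $r(S)$ are non-negative and non-increasing in $S$. Indeed, $r(S)$ is $r(\emptyset)$ with the entries in $S$ set to zero. ∎

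## 5. Concluding Remarks

In this note, the greedy guarantee for brand ambassador selection was reduced to two observations. The gain from a team is a weighted sum of its members' decision shares, and an ambassador's decision share does not fall when other ambassadors are dismissed. Chen introduced decision share to describe the influence of an agent. Evaluated after recruitment, it also proves his approximation theorem.

## Appendix: Proof of Lemma 1

Let $n=|A|$ and $\bar q=\mathbf 1-P\mathbf 1$. By (1), $\bar q\ge0$, and $\bar q_i>0$ exactly when $i$ is decisive. Telescoping gives

$$
\mathbf 1-P^n\mathbf 1=\sum_{t=0}^{n-1}P^t\bar q .
$$

By Assumption 1, every agent reaches a decisive agent in at most $n-1$ steps, so every entry on the right is positive. Hence $\|P^n\|_\infty<1$, where $\|\cdot\|_\infty$ is the maximum absolute row sum, and $\sum_tP^t$ converges geometrically. Since $0\le P(B)\le P$, the series $\sum_tP(B)^t$ converges as well. Multiplying it by $I-P(B)$ gives $I$. ∎
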